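# On the targets that freeze Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Gaussian target, an unlucky step size makes the proposal of Hamiltonian Monte Carlo (HMC) independent of the momentum, and the chain then visits at most two points. We ask which other targets can freeze the algorithm in this way. First, we exhibit an analytic, strongly log-concave target, whose potential is a quadratic plus a dilogarithm, on which five leapfrog steps return every point to its start. Second, we prove that in dimension one there is no further example, for any step size and any number of steps, if the potential is analytic with regular tails or has a meromorphic derivative. In these classes, the Lyness 5-cycle is the only nonlinear recurrence $q_{n+1}+q_{n-1}=f(q_n)$ whose solutions have a common period. Finally, in arbitrary dimension, we find all $\mathrm C^2$ targets of period five and show that logistic and probit regression posteriors are never frozen.

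## 1 Introduction

HMC [6, 16] samples from a density $\pi_U\propto e^{-U}$ on $\mathbb R^d$. It draws a Gaussian momentum, performs $T$ leapfrog steps of size $h$, and proposes the final position. The momentum is the only source of randomness in the proposal, and on a Gaussian target its effect can cancel exactly after $T$ steps. This resonance is the classical reason for randomizing the integration time [14, 16]; see [3] for recent quantitative results on that remedy.

Convergence theorems for a fixed $T$ have to exclude such behavior. In [8] this is done with a sublinear gradient or a short integration time. Durmus, Gruffaz, Kailas, Saksman and Vihola [7] prove ergodicity when $\nabla U$ is $\mathtt L$-Lipschitz and $\mathtt Lh^2<2(1-\cos(\pi/T))$, and use the Gaussian resonance to show that this bound is sharp.

The same obstruction appears in their study of the No U-Turn Sampler (NUTS), continued in [10]. For analytic $U$ they show that either the U-turn function vanishes on a null set only, or the leapfrog dynamics is degenerate. They illustrate the second case with a Gaussian, and rule it out by assuming that $\nabla^2U$ vanishes at infinity. This raises the question of which targets such assumptions guard against. **For which $U$ can the leapfrog proposal forget the momentum?**

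For the exact flow there is no short list, since isochronous potentials on the line form an infinite-dimensional family [18]. For the leapfrog scheme, the question leads to *globally periodic* recurrences, whose solutions all share one period; see the survey [4]. Mestel [15], answering questions of Kulenović and Ladas, treated $x_{n+1}=R(x_n)/x_{n-1}$ for periods at most five. The piecewise linear case is studied in [2, 12]. The classifications known to us either fix a small period or work within a parametric family.

Our contributions are the following. First, we observe that the Lyness recurrence [13], whose link with the dilogarithm is classical [19], is the leapfrog scheme of a well-conditioned non-Gaussian target. Second, and this is the main result, we show that in dimension one it is the only non-Gaussian example, for all periods at once, under either of two analyticity assumptions. Third, we obtain three rigidity results in arbitrary dimension. For general periods we do not settle the case of merely smooth potentials, or that of general targets in dimension $d\ge2$.

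**Outline.** Section 2 defines frozen samplers and presents the new example. Section 3 states the classification and the steps of its proof. Section 4 concerns higher dimensions. The longer proofs are in Appendices A and B.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $\mathrm i=\sqrt{-1}$, and $DG$ for the Jacobian matrix of a map $G$. Powers of maps are iterates. The *order* of $G$ is the least $N\ge1$ with $G^N=\mathrm{id}$. A function on $\mathbb R$ is called *meromorphic* if it is the restriction of a meromorphic function on $\mathbb C$ without real poles. The dilogarithm is given by $\mathrm{Li}_2(-e^u)=-\int_{-\infty}^u\log(1+e^s)\,\mathrm ds$.

## 2 Frozen samplers

### 2.1 Hamiltonian Monte Carlo

Let $U\in \mathrm C^2(\mathbb R^d)$ with $e^{-U}$ integrable. The leapfrog map $\Phi_h(q_0,p_0)=(q_1,p_1)$ is
$$q_1=q_0+hp_0-\tfrac{h^2}2\nabla U(q_0),\qquad p_1=p_0-\tfrac h2\{\nabla U(q_0)+\nabla U(q_1)\}.$$
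Write $(q_n,p_n)=\Phi_h^n(q_0,p_0)$. The HMC kernel $\mathrm K_{h,T}$ draws $p_0\sim\mathrm N(0,\mathrm I_d)$ and moves from $q_0$ to $q_T$ with the Metropolis acceptance probability, which is always positive.

**Definition 1.** The pair $(h,T)$ *freezes* $\pi_U$ if, for every $q_0$, the position $q_T$ does not depend on $p_0$.

Eliminating the momenta gives
$$q_{n+1}+q_{n-1}=f(q_n),\qquad f(q)=2q-h^2\nabla U(q).\tag{1}$$
For any function $f$, we call a two-sided solution of this recurrence an *$f$-orbit*. We write $q_n(x,y)$ for the one with $q_0=x$ and $q_1=y$. The change of variables $(q_0,p_0)\mapsto(q_0,q_1)$ conjugates $\Phi_h$ to
$$F(x,y)=(y,f(y)-x).$$

**Lemma 2.** *If $q_T(x,y)$ does not depend on $y$, then $F^{2T}=\mathrm{id}$.*

*Proof.* Write $q_T=\phi(q_0)$. Shifts and reversals of orbits are orbits, so $q_{n+T}=\phi(q_n)=q_{n-T}$ for all $n$. ∎

In particular, a frozen chain stays in $\{q_0,\phi(q_0)\}$ forever.

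### 2.2 The dilogarithmic target

Let $d=1$, $\mu\in\mathbb R$ and $\sigma\ne0$. We call a potential *dilogarithmic for the step size $h$* if, up to an additive constant,
$$U(q)=\frac{\sigma^2}{h^2}\big\{u^2+\mathrm{Li}_2(-e^u)\big\},\qquad u=\frac{q-\mu}\sigma .$$
It is analytic and satisfies $1<h^2U''<2$. The target therefore has condition number two, and $h$ is well within the stability range $h^2U''<4$. The function in (1) is
$$f(q)=2\mu+\sigma\log\big(1+e^{(q-\mu)/\sigma}\big).\tag{2}$$

**Lemma 3.** *Suppose that $f'(q)=1/(1+e^{-(q-\mu)/\sigma})$. Then $F^5=\mathrm{id}$ if and only if $f$ is given by (2).*

*Proof.* The function $f$ differs from (2) by a constant $\sigma\log\gamma$. With $x_n=e^{(q_n-\mu)/\sigma}$, the recurrence becomes $x_{n+1}x_{n-1}=\gamma(1+x_n)$. For $\gamma=1$ its solutions are the Lyness cycles
$$x,\quad y,\quad\frac{1+y}x,\quad\frac{1+x+y}{xy},\quad\frac{1+x}y,\quad x,\quad y,\ \dots$$
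Conversely, if $x_0=1$ and $x_1\to\infty$, then $x_3\to\gamma^2$ and $x_{-2}\to\gamma$. Period five thus forces $\gamma=1$. ∎

On this target, HMC with five leapfrog steps accepts every proposal and never moves.

## 3 Classification in dimension one

Call $g:\mathbb R\to\mathbb R$ *tame* if the following two conditions hold.

- It extends holomorphically to a domain $\mathsf D=\{z:|\operatorname{Im}z|<w(\operatorname{Re}z)\}$, where $w$ is continuous, positive, and tends to $+\infty$ at $\pm\infty$.
- Its derivative has finite limits as $\operatorname{Re}z\to+\infty$ and as $\operatorname{Re}z\to-\infty$, uniformly for bounded $\operatorname{Im}z$.

The two limits may differ, and $w$ may grow arbitrarily slowly. We use either of the following assumptions.

**H1.** $U'$ is tame.

**H2.** $U'$ is meromorphic.

Gaussian, dilogarithmic, Student, logistic and hyperbolic densities satisfy **H1**. Assumption **H2** puts no condition on the tails. It covers polynomial potentials, log-gamma and skew-normal densities, and finite Gaussian mixtures. Each class is closed under products of densities.

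**Theorem 4.** *Let $d=1$ and assume **H1** or **H2**. Then $(h,T)$ freezes $\pi_U$ if and only if one of the following holds.*

*(a) $U$ is quadratic and $h^2U''=2(1-\cos(k\pi/T))$ for some $k\in[T-1]$.*

*(b) $U$ is dilogarithmic for the step size $h$, and $T$ is a multiple of five.*

In all other cases, the degeneracy is confined to isolated starting points.

**Corollary 5.** *Let $d=1$, assume **H1** or **H2**, and suppose that neither (a) nor (b) holds. Then there is a closed discrete set $\mathsf Z\subset\mathbb R$ with the following properties.*

*(i) From every $q_0\notin\mathsf Z$, the proposal has a Lebesgue density.*

*(ii) Every Borel set $\mathsf A$ with $\mathrm K_{h,T}\mathbb 1_{\mathsf A}=\mathbb 1_{\mathsf A}$ almost everywhere is, up to a null set, a union of components of $\mathbb R\setminus\mathsf Z$.*

*Moreover, the U-turn functions $p_0(q_T-q_0)$ and $p_T(q_T-q_0)$ vanish only on a null set of $(q_0,p_0)$.*

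*Proof.* See Appendix A.6. ∎

Part (ii) cannot be improved to ergodicity. Take $h=1$, $T=3$ and $f(q)=\sinh(1-\operatorname{arsinh}q)$. The potential is strongly convex and satisfies **H1**, and $f$ is a decreasing involution. Hence $q_3=f(f(q_1)-q_0)-q_1$ is increasing in $q_0$ and vanishes at $q_0=0$. This chain is not frozen, but it never changes sign.

Some regularity is needed in Theorem 4. All solutions of $q_{n+1}+q_{n-1}=|q_n|$ have period nine, and there are infinitely many such piecewise linear examples [2, 12]. They correspond to two-piece normal targets, whose potentials are not $\mathrm C^2$.

Theorem 4 is a consequence of the following result on recurrences.

**Theorem 6.** *Let $f:\mathbb R\to\mathbb R$ be tame or meromorphic. If $F$ has finite order, then $f$ is affine or of the form (2).*

*Proof of Theorem 4.* If $f$ is affine with slope $c$, then $\partial_yq_T$ is a Chebyshev polynomial in $c$ whose roots are $2\cos(k\pi/T)$, $k\in[T-1]$. This gives (a). If $f$ is not affine and $(h,T)$ freezes $\pi_U$, then Lemma 2 and Theorem 6 give (2). The order of $F$ is then five, and it divides $2T$. The converse in case (b) is Lemma 3. ∎

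Theorem 6 also applies to the equation studied in [15]. Let $R$ be a finite product of real powers of finite sums $\sum_kc_kx^{\nu_k}$, with real exponents, each sum being positive on $(0,\infty)$. Then $f(q)=\log R(e^q)$ is tame. So the positive solutions of $x_{n+1}=R(x_n)/x_{n-1}$ have a common period only if $R$ is a monomial or $R(x)=c^2(1+(x/c)^\lambda)^{1/\lambda}$.

### 3.1 Steps of the proof of Theorem 6

We first reduce to the tame case.

**Proposition 7.** *If $f$ is meromorphic and $F$ has finite order, then $f$ is rational and $f(z)=az+O(1)$ at infinity for some $a\in\mathbb R$. In particular, $f$ is tame.*

*Proof.* See Appendix A.1. ∎

For the rest of this section, and in Appendices A.2–A.5, **$f$ is tame and not affine, and $F$ has finite order $N$.**

Let $a$ and $b$ be the limits of $f'$ at $+\infty$ and $-\infty$. Set $f_\infty(x)=ax$ for $x\ge0$ and $f_\infty(x)=bx$ for $x\le0$. The map $L(x,y)=(y,f_\infty(y)-x)$ belongs to the family studied in [2, 12], and
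$$\rho^{-1}F^n(\rho\,\cdot)\to L^n\quad\text{locally uniformly as }\rho\to\infty.\tag{3}$$
Let $(\alpha_j)$ and $(\beta_j)$ be the $f_\infty$-orbits starting from $(0,1)$ and $(0,-1)$.

**Lemma 8.** *The first positive zeros $m$ of $(\alpha_j)$ and $m'$ of $(\beta_j)$ exist, and $m+m'=N$.*

*Proof.* See Appendix A.2. ∎

Replacing $f(x)$ by $-f(-x)$ exchanges $m$ and $m'$ and preserves the family (2). We therefore assume $2\le m\le m'$. A nonzero $f_\infty$-orbit with a zero term is a shifted positive multiple of $(\alpha_j)$ or $(\beta_j)$. Consequently,
$$\text{two zeros of a nonzero $f_\infty$-orbit are at distance at least }m.\tag{4}$$

The main tool is the pair of functions
$$A(x,y)=q_m(x,y),\qquad B(x,y)=q_{m'}(x,-y).$$
Consider the orbit with $q_0=x$ and $q_{-1}=-y$. It satisfies $q_1=y+f(x)$ and $q_m=q_{-m'}$, so reading it in both directions gives
$$A(x,y+f(x))=B(x,y),\qquad x,y\in\mathbb R.\tag{5}$$

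For large $y$, the functions $A$ and $B$ involve only the tails of $f$. Indeed, $q_j(0,s)\sim\alpha_js$ as $s\to\infty$, for $0<j<m$. By tameness and induction, a bounded complex change of the initial values $(0,s)$ changes $q_1,\dots,q_m$ by bounded amounts. The same holds for $B$. Hence, for every $R>0$, there is $y_R$ such that $A$ and $B$ are holomorphic on
$$\{|x|<R\}\times\{\operatorname{Re}y>y_R,\ |\operatorname{Im}y|<R\}.\tag{6}$$
By the chain rule, $\partial_yA\to\alpha_m=0$ and $\partial_yB\to\beta_{m'}=0$ uniformly there as $\operatorname{Re}y\to\infty$.

Since $R$ is arbitrary, (5) will let us continue $f$ far from the real axis. Any multivaluedness of this continuation produces a period of $A$. Let $\Lambda$ be the group of $\tau\in\mathbb C$ such that $A(x,y+\tau)=A(x,y)$ for all $x\in\mathbb C$ and all large $y$. For $0<j<m$, let $\varepsilon_j$ be the sign of $\alpha_j$, and let $c_j\in\{a,b\}$ be the slope of $f_\infty$ at $\alpha_j$.

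**Lemma 9.** *If $\tau\in\Lambda$ and $0<j<m$, then $f(z+\alpha_j\tau)=f(z)+c_j\alpha_j\tau$ for all real $z$ with $\varepsilon_jz$ large.*

**Proposition 10.** *Either $f$ is rational with $f(z)=az+O(1)$ at infinity, or*
$$f'(z)=b+\sum_{l=1}^n\lambda r_l\,\frac{e^{\lambda z}}{e^{\lambda z}-\xi_l},\tag{7}$$
*where $n\ge1$, $\lambda>0$, the $\xi_l\in\mathbb C\setminus\{0\}$ are distinct, and the $r_l$ are nonzero real numbers with $\lambda r_l\alpha_j\in\mathbb Z$ for $0<j<m$.*

The last step follows orbits that pass close to a singularity, as in the singularity confinement test of [9]. We place two consecutive positions near the singularity and compare the two resulting excursions to infinity.

**Proposition 11.** *The function $f$ is not rational, every $r_l$ in (7) is negative, and $m<m'$.*

These three statements are proved in Appendices A.3, A.4 and A.5.

*Proof of Theorem 6.* Since $\alpha_1=1$, each $\lambda r_l$ is a negative integer, and so is
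$$a-b=\sum_{l=1}^n\lambda r_l.\tag{8}$$
Since $\alpha_2=a$, either $m=2$ and $a=0$, or $\lambda r_1a\in\mathbb Z$. In both cases $a$ is rational. We also have $\alpha_{j+1}=c_j\alpha_j-\alpha_{j-1}$ with $c_j\in a+\mathbb Z$, so $\alpha_m=0$ is a monic polynomial equation for $a$ with integer coefficients. Therefore $a<b$ are integers.

If $b\ge2$, then $\beta_j\le-j$ for all $j\ge 0$, contrary to Lemma 8.

If $b\le-1$, then $ab\ge2$. Define $s_0=0$, $s_1=1$ and $s_{j+1}=\sqrt{ab}\,s_j-s_{j-1}$. As long as $s_1,\dots,s_{j-1}$ are positive,
$$(\alpha_j,\beta_j)=(s_j,-s_j)\ \text{ for odd }j,\qquad(\alpha_j,\beta_j)=\big(-\sqrt{a/b}\,s_j,\ \sqrt{b/a}\,s_j\big)\ \text{ for even }j.$$
For $ab\ge4$, all $s_j$ with $j\ge1$ are positive, contrary to Lemma 8. For $ab=2$ and $ab=3$, the first nonpositive term after $s_0$ is $s_4=0$ and $s_6=0$ respectively. Then $m=m'$, contrary to Proposition 11.

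There remain $b=0$, for which $m'=2$, and $b=1$, for which $m'=3$. Since $2\le m<m'$, we obtain $b=1$, $m=2$, $a=0$ and $N=5$. By (8), $n=1$ and $\lambda r_1=-1$, so $f'(z)=1/(1-e^{\lambda z}/\xi_1)$. This function is real and finite on $\mathbb R$, so $\xi_1<0$. Lemma 3 with $\sigma=-1/\lambda$ now gives (2). ∎

## 4 Targets in higher dimension

Products of dilogarithmic targets give frozen targets with no Gaussian factor in every dimension. The next result excludes other examples in three settings. Its first two parts need no analyticity, and the one-dimensional case of (a) is essentially due to Mestel [15].

**Theorem 12.** *Let $d\ge1$ and $U\in\mathrm C^2(\mathbb R^d)$.*

*(a) $\Phi_h^5=\mathrm{id}$ if and only if, in some orthonormal coordinates, $U$ is a sum of one-dimensional potentials $U_l$, each of which is dilogarithmic for the step size $h$ or quadratic with $h^2U_l''=2(1-\cos(2k\pi/5))$, $k\in\{1,2\}$.*

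*(b) If $\nabla^2U(q)$ converges as $|q|\to\infty$ and $\Phi_h^T=\mathrm{id}$ for an odd $T$, then $\pi_U$ is Gaussian.*

*(c) Let $U(q)=Q(q)+\sum_{l=1}^n\psi_l(u_l^\top q)$, where $n\ge1$, $Q$ is a polynomial of degree at most two, and the $u_l\in\mathbb R^d$ are nonzero and pairwise non-collinear. If every $\psi_l'$ is meromorphic with infinitely many poles, then no pair $(h,T)$ freezes $\pi_U$.*

*Proof.* See Appendix B. ∎

Part (c) covers logistic and probit regression with a Gaussian prior and any nonzero design. The logistic likelihood has infinitely many poles and no zeros, and the probit likelihood is entire with infinitely many zeros. Both properties survive when collinear covariates are merged.

## A Proofs of Section 3

### A.1 Proof of Proposition 7

The following lemma is also used for Theorem 12.

**Lemma 13.** *Let $f(q)=Cq+c+\sum_{l=1}^nu_lg_l(u_l^\top q)$ on $\mathbb R^d$, where $n\ge1$, the $u_l$ are nonzero and pairwise non-collinear, and the $g_l:\mathbb R\to\mathbb R$ are meromorphic. Then $F$ has infinite order in each of the following cases.*

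*(i) Every $g_l$ has infinitely many poles.*

*(ii) $d=1$, and $f$ is transcendental with a finite nonempty set of poles.*

*Proof.* Call $\{u_l^\top q=\omega\}\subset\mathbb C^d$ a polar hyperplane if $\omega$ is a pole of $g_l$. These hyperplanes form a locally finite family. Let $\Omega_k$ be the set of $(q_0,q_1)\in\mathbb C^{2d}$ for which $q_1,\dots,q_k$ avoid all of them.

Each $\Omega_k$ is obtained from the previous one by removing a proper analytic subset, so it is open, dense and connected. It contains $\mathbb R^{2d}$, and $F^k$ is injective and locally biholomorphic on it. Suppose that $F^N=\mathrm{id}$ on $\mathbb R^{2d}$. Then the same holds on $\Omega_N$.

Call $(q_0,q_1)$ a *polar point* if $q_1$ lies on exactly one polar hyperplane. Let $k\ge1$ be minimal such that $F^k$ extends holomorphically to a neighborhood $\mathsf V$ of some polar point. Such a $k$ exists, since $k=N$ qualifies. Let $\{u_l^\top q=\omega\}$ be the hyperplane concerned. After shrinking $\mathsf V$,
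$$u_l^\top q_2=|u_l|^2g_l(u_l^\top q_1)+\text{a function holomorphic on }\mathsf V.$$
As $q_2$ is a component of both $F$ and $F^2$, we have $k\ge3$.

In case (i), the function $u_l^\top q_2$ takes all values of large modulus on $\mathsf V\cap\Omega_1$, and one of these is a pole of $g_l$. The open set $F(\mathsf V\cap\Omega_1)$ therefore contains a polar point. Near that point, $F^k\circ F^{-1}$ extends $F^{k-1}$. This contradicts the minimality of $k$.

In case (ii), fix $q_0$ and let $q_1$ range over a small punctured disc around the pole. Then $q_2$ is large, and $q_3=f(q_2)-q_1$ is holomorphic with an essential singularity at the center. The poles of $f$ come in conjugate pairs, so there are at least two. By Picard's theorem, $q_3$ equals a pole at some point of $\mathsf V\cap\Omega_2$. The image of this point under $F^2$ is polar, and $F^k\circ F^{-2}$ extends $F^{k-2}$ there. This is again a contradiction. ∎

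Suppose next that $f$ is transcendental and entire. We use a growth argument of the kind found in [1]. Let $\mathcal T$ be the Nevanlinna characteristic. Clunie's theorem [5] states that $\mathcal T(r,f\circ g)/\mathcal T(r,g)\to\infty$ as $r\to\infty$, for every nonconstant entire $g$.

Apply it to the entire functions $y\mapsto q_n(0,y)$. By (1) and induction, $q_n$ is nonconstant and $\mathcal T(r,q_{n+1})/\mathcal T(r,q_n)\to\infty$ for every $n\ge1$. This contradicts $q_N\equiv0$.

Together with Lemma 13, this shows that $f$ is rational. If $f(z)/z$ were unbounded at infinity, the orbit of $(0,y)$ would satisfy $|q_{n+1}|\ge2|q_n|$ for all $n\ge 0$ when $y$ is large. Hence $f(z)=az+O(1)$. ∎

### A.2 Proof of Lemma 8

We begin with a standard averaging argument.

**Lemma 14.** *Let $G:\mathbb R^k\to\mathbb R^k$ be $\mathrm C^1$ with $G^n=\mathrm{id}$. Suppose that an open ball contains a point $z$ and its image $G(z)$, and that $\|DG^j-\mathrm I\|<1$ on this ball for $0\le j<n$. Then $G=\mathrm{id}$.*

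*Proof.* The map $\Psi=n^{-1}\sum_{j=0}^{n-1}G^j$ is injective on the ball and satisfies $\Psi\circ G=\Psi$. Hence $G=\mathrm{id}$ near $z$, and the fixed set of $G$ has nonempty interior. Any point in the closure of this interior is fixed and has $DG=\mathrm I$, so the same argument applies there. The interior is therefore closed, and equals $\mathbb R^k$. ∎

By (3), the order $N_0$ of $L$ divides $N$. Choose a closed ball $\mathsf B$, with center $z$, such that no $f_\infty$-orbit starting in $\mathsf B$ has a zero term. Then $DF^j(\rho\,\cdot)\to DL^j$ uniformly on $\mathsf B$, and $F^{N_0}(\rho z)=\rho z+o(\rho)$. For large $\rho$, Lemma 14 applies to $G=F^{N_0}$ on the interior of $\rho\mathsf B$. Thus $N_0=N$.

The map $L$ acts on the circle of rays from the origin as an orientation-preserving homeomorphism of finite order. If $L^j$ fixes one ray, it therefore fixes all rays. It acts on each by a positive scalar of finite order, so $L^j=\mathrm{id}$.

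It follows that the rays through $(\alpha_j,\alpha_{j+1})$, $0\le j<N$, are distinct. There is thus at most one $m\in[N-1]$ with $\alpha_m=0$, and it has $\alpha_{m+1}<0$. If it exists, then $\beta_j=\alpha_{m+j}/|\alpha_{m+1}|$, which gives $m'=N-m$.

Suppose that it does not exist. Differentiating $F^N=\mathrm{id}$ gives, along every orbit,
$$E(q_{N-1})\cdots E(q_1)E(q_0)=\mathrm I,\qquad E(q)=\begin{pmatrix}0&1\\-1&f'(q)\end{pmatrix}.\tag{9}$$
Fix $q_0=x$ and let $q_1\to+\infty$. Then $q_j/q_1\to\alpha_j\ne0$ for $j\in[N-1]$, so each $E(q_j)$ has a limit independent of $x$. By (9), $f'(x)$ is independent of $x$. This is impossible, since $f$ is not affine. ∎

### A.3 Proof of Lemma 9

Set $f_j(z)=f(z+\alpha_j\tau)-c_j\alpha_j\tau$. As $\varepsilon_j\operatorname{Re}z\to\infty$ with $\operatorname{Im}z$ bounded, $f_j$ is defined and $f_j-f\to0$. Let $\mathsf J$ be the set of $j\in[m-1]$ for which the conclusion fails, and suppose that $\mathsf J\ne\emptyset$. For $j\notin\mathsf J$ we have $f_j=f$ in this tail, and we redefine $f_j$ to be $f$ on all of $\mathsf D$.

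For real $(x,y)$, set
$$\tilde q_0=x,\qquad\tilde q_1=y,\qquad\tilde q_{j+1}=f_j(\tilde q_j)-\tilde q_{j-1},$$
as long as this makes sense, and put $\delta_j=\tilde q_j-q_j(x,y)$. For $|x|<1$ and large $y$, induction gives $\tilde q_j=q_j(x,y+\tau)-\alpha_j\tau$. Since $\alpha_m=0$ and $\tau\in\Lambda$, we have $\delta_m=0$ there. We carry this identity along a large circle until one position with index in $\mathsf J$ is no longer large.

**The path.** Let $z(\theta)=(\sin\theta,\cos\theta)$, and let $(v_j(\theta))_j$ be the $f_\infty$-orbit starting from $z(\theta)$. Thus $v_j(0)=\alpha_j$. Since $L^j$ acts on rays as a homeomorphism, $v_j$ has zeros and changes sign at each of them.

Let $\theta_0>0$ be the first zero of any $v_j$ with $j\in\mathsf J$, say $v_e(\theta_0)=0$ with $e\in\mathsf J$. By (4), $v_j(\theta_0)\ne0$ for all $j\in[m]\setminus\{e\}$. Choose $\eta\in(0,\theta_0)$ such that these $v_j$ have no zero on $[\theta_0-\eta,\theta_0+\eta]$, and such that $\varepsilon_ev_e(\theta_0+\eta)<0$.

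Fix $t$ so large that, on $\{\varepsilon_e\operatorname{Re}z>t-1,\ |\operatorname{Im}z|<1\}$, the functions $f$ and $f_e$ are holomorphic and Lipschitz, and $f_e-f$ is bounded. Take $(x,y)=\rho z(\theta)$. By (3), for large $\rho$ there is a first $\theta_\rho>0$ at which $\varepsilon_eq_e=t$, and $|\theta_\rho-\theta_0|<\eta$.

**Continuation along the path.** All limits below are taken as $\rho\to\infty$ and are uniform in $\theta$.

On $[0,\theta_0-\eta]$ we have $\varepsilon_jq_j\to\infty$ for every $j\in\mathsf J$. Also, $f$ is Lipschitz on a strip around $\mathbb R$. By induction, all $\tilde q_j$ with $j\le m$ are defined and $\delta_j\to0$.

On $[\theta_0-\eta,\theta_\rho]$ we have $\varepsilon_eq_e\ge t$. Moreover $|q_j|\to\infty$ for all $j\in[m-1]\setminus\{e\}$, and $q_j$ has the sign $\varepsilon_j$ when $j\in\mathsf J$. By induction, all $\tilde q_j$ are again defined, $\delta_j\to0$ for $j\le e$, and $\delta_j$ is bounded for $e<j\le m$.

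Hence $\delta_m$ is a real-analytic function of $\theta\in[0,\theta_\rho]$. It vanishes near $0$, and so it vanishes at $\theta_\rho$.

**The endpoint.** At $\theta=\theta_\rho$ we have $\delta_e\to0$ and
$$\delta_{e+1}\to\kappa:=f_e(\varepsilon_et)-f(\varepsilon_et).$$
For $e<j<m$ we have $\delta_{j+1}=c_j^*\delta_j-\delta_{j-1}+o(1)$, where $c_j^*$ is the slope of $f_\infty$ at $v_j(\theta_0)$. The sequence $v_j(\theta_0)$ solves the same linear recurrence and vanishes at $j=e$. Therefore
$$0=\delta_m\to\kappa\,\frac{v_m(\theta_0)}{v_{e+1}(\theta_0)},$$
and so $\kappa=0$. This holds for all large $t$, which contradicts $e\in\mathsf J$. ∎

### A.4 Proof of Proposition 10

If $\partial_yA$ vanished identically, then $\Lambda$ would contain $\mathbb R$, and Lemma 9 with $j=1$ would make $f$ affine. Hence
$$\mathsf E=\{x\in\mathbb C:\partial_yA(x,y)=0\text{ for all large }y\}$$
is discrete. Since $\partial_yA\to0$ as $y\to\infty$, the function $A(x,\cdot)$ has no nonzero real period when $x\notin\mathsf E$.

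**Step 1: a closed curve containing the graph of $f$.** Define
$$\Gamma=\{(x,c)\in\mathbb C^2:A(x,y+c)=B(x,y)\text{ for all large real }y\}.$$
For $|x|,|c|<R$, analyticity in $y$ on (6) shows that the condition is equivalent to equality for every $y>y_R+R$. So $\Gamma$ is locally the common zero set of a family of holomorphic functions. It is therefore a closed analytic subset of $\mathbb C^2$, and it is proper because $\partial_yA\not\equiv0$.

By (5) and the identity theorem, $\Gamma$ contains the graph of $f$ over $\mathsf D$, and the graph of every analytic continuation of $f$. Let $\Gamma_0$ be the irreducible component that contains the graph over $\mathsf D$. We regard $x$ as a nonconstant holomorphic function on the normalization of $\Gamma_0$, which is a connected Riemann surface.

Suppose that $x$ is injective. Then $\Gamma_0$ is the graph of a holomorphic extension of $f$ to a domain $\Omega$. Since $\Gamma_0$ is closed, $|f|\to\infty$ at every finite boundary point of $\Omega$. Near such a point, extend $1/f$ by zero outside $\Omega$. The extension is continuous, and holomorphic off its zero set, so it is holomorphic by Radó's theorem [17, Theorem 12.14]. Every boundary point is thus an isolated pole. Hence $f$ is meromorphic on $\mathbb C$, and Proposition 7 gives the first alternative.

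Suppose from now on that $x$ is not injective. Then $\Gamma$ contains the graphs of two different holomorphic functions over some disc $\Delta$. Let $\tau$ be their difference. After shrinking $\Delta$, we may assume that $\Delta\cap\mathsf E=\emptyset$ and that $\tau$ is bounded and has no zero. For $x\in\Delta$ and large $y$,
$$A(x,y+\tau(x))=A(x,y),$$
and in particular $\tau(x)\notin\mathbb R$.

**Step 2: $\tau$ is constant.** Put $\nu=\pm2\pi\mathrm i/\tau$, with the sign chosen so that $\operatorname{Re}\nu>0$. The function $\partial_yA(x,\cdot)$ is periodic and tends to zero in horizontal half-strips. It therefore has a convergent expansion
$$\partial_yA(x,y)=\sum_{k\ge1}A_k(x)e^{-k\nu(x)y}.\tag{10}$$
The $A_k$ are holomorphic on $\Delta$, being integrals over one period. Let $k$ be the first index with $A_k\not\equiv0$, and shrink $\Delta$ so that $A_k$ has no zero. Then, as $y\to+\infty$,
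$$u_y(x):=y^{-1}\log|\partial_yA(x,y)|\to-k\operatorname{Re}\nu(x)$$
locally uniformly on $\Delta$.

On any fixed disc in $\mathbb C$, the function $u_y$ is subharmonic and negative for large $y$. A sequence of subharmonic functions that is locally bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $\mathrm L^1_{\mathrm{loc}}$ to a subharmonic function [11, Theorem 4.1.9]. A diagonal argument gives a subharmonic function $u\le0$ on all of $\mathbb C$ that equals $-k\operatorname{Re}\nu$ on $\Delta$. By Liouville's theorem for subharmonic functions, $u$ is constant. Hence $\nu$ and $\tau$ are constant, and the identity theorem gives $\tau\in\Lambda$.

**Step 3: the form of $f'$.** The group $\Lambda$ is stable under conjugation and contains no nonzero real number. Thus $\tau+\bar\tau=0$, and $\nu>0$.

By (5), $\partial_yB(x,\cdot)$ has the period $\tau$ for real $x$, and hence for all $x$. So $\partial_yA$ and $\partial_yB$ both have expansions of the form (10), now with entire coefficients $A_k$ and $B_k$. Comparing coefficients in (5) gives
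$$B_k=A_ke^{-k\nu f}\quad\text{on }\mathbb R.$$
Taking $k$ with $A_k\not\equiv0$, we find that $f'=(A_k'/A_k-B_k'/B_k)/(k\nu)$. It is meromorphic on $\mathbb C$, with simple poles and real residues.

By Lemma 9 with $j=1$, $\tau$ is a period of $f'$. As $f'$ is not constant, its imaginary periods form a group $(2\pi\mathrm i/\lambda)\mathbb Z$ with $\lambda>0$. So $f'$ is a meromorphic function of $e^{\lambda z}\in\mathbb C\setminus\{0\}$. By tameness this function has the limits $b$ at $0$ and $a$ at $\infty$. It is therefore rational, which gives (7), the $r_l$ being the residues of $f'$.

Continuing $f$ around a pole with residue $r_l$ shows that $\Gamma$ contains the graph of $f+2\pi\mathrm ir_l$ over $\mathbb R$. Hence $2\pi\mathrm ir_l\in\Lambda$. By Lemma 9, $2\pi\mathrm ir_l\alpha_j$ is a period of $f'$ for $0<j<m$. This means that $\lambda r_l\alpha_j\in\mathbb Z$. ∎

### A.5 Proof of Proposition 11

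In both cases of Proposition 10, $f'$ is meromorphic with a nonempty set $\mathsf P$ of poles. The determinations of $f$ differ by imaginary constants, so $\operatorname{Re}f$ is single-valued on $\mathbb C\setminus\mathsf P$. Moreover,
$$\operatorname{Re}f(z)=f_\infty(\operatorname{Re}z)+O(1)\quad\text{as }|\operatorname{Re}z|\to\infty,\text{ uniformly in }\operatorname{Im}z.\tag{11}$$

**Complex periodic orbits.** We claim that a dense set of pairs $(q_0,q_1)\in\mathbb C^2$ extend to $N$-periodic sequences in $\mathbb C\setminus\mathsf P$ such that
$$\operatorname{Re}q_{j+1}+\operatorname{Re}q_{j-1}=\operatorname{Re}f(q_j),\qquad j\in\mathbb Z.\tag{12}$$

Start from $\mathsf X_0=\mathbb C^2$, with coordinates $q_0,q_1$ and base point $(0,0)$. Suppose that $\mathsf X_{j-1}$ is a connected complex manifold on which $(q_{j-1},q_j)$ are local coordinates everywhere, and real at the base point. The set $\mathsf X_{j-1}\setminus\{q_j\in\mathsf P\}$ is connected and dense. Let $\mathsf X_j$ be its universal cover, with a lift of the base point.

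On $\mathsf X_j$, the real determination of $f(q_j)$ at the base point continues to a holomorphic function. We set $q_{j+1}=f(q_j)-q_{j-1}$, and $(q_j,q_{j+1})$ are again local coordinates.

On $\mathsf X_N$, the identity $(q_N,q_{N+1})=(q_0,q_1)$ holds near the base point, and hence everywhere. The image of $\mathsf X_N$ in $\mathbb C^2$ is dense. This proves the claim.

**Two excursions.** Suppose that $\operatorname{Re}f$ is unbounded below near some $\omega\in\mathsf P$. By the claim, there is a sequence of periodic solutions of (12), and of numbers $t\to\infty$, with
$$q_0,q_1\to\omega,\qquad\operatorname{Re}f(q_0)=-t+O(1),\qquad\operatorname{Re}f(q_1)=-t+O(1).$$
Apply (11) and (12) forwards from the index $1$ and backwards from the index $0$. This gives
$$t^{-1}\operatorname{Re}q_{1+j}\to\beta_j,\qquad t^{-1}\operatorname{Re}q_{-j}\to\beta_j,\qquad0\le j\le m'.$$
Since $m+m'=N$, we have $q_{1+m'}=q_{-(m-1)}$. Hence $\beta_{m-1}=\beta_{m'}=0$, which is impossible because $0<m-1<m'$.

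So $\operatorname{Re}f$ is bounded below near every point of $\mathsf P$. This excludes a rational $f$, and it forces $r_l<0$ in (7).

It follows that $\operatorname{Re}f\to+\infty$ at the points of $\mathsf P$. If $m=m'$, we can repeat the argument with $+t$ in place of $-t$ and $(\alpha_j)$ in place of $(\beta_j)$. It gives $\alpha_{m-1}=\alpha_m=0$, a contradiction. Hence $m<m'$. ∎

### A.6 Proof of Corollary 5

Let $\mathsf Z=\{x\in\mathbb R:\partial_yq_T(x,\cdot)\equiv0\}$. This is the common zero set of a family of real-analytic functions, and it is not all of $\mathbb R$ by Theorem 4. So it is closed and discrete. For $x\notin\mathsf Z$, the function $q_T(x,\cdot)$ is analytic and nonconstant, which gives (i).

For (ii), positivity of the acceptance probability gives $\mathbb 1_{\mathsf A}(q_T(x,y))=\mathbb 1_{\mathsf A}(x)$ for almost every $(x,y)$. If $x_0\notin\mathsf Z$, then $(x,y)\mapsto(x,q_T(x,y))$ is a diffeomorphism near some point $(x_0,y_0)$. Hence $\mathbb 1_{\mathsf A}(x)=\mathbb 1_{\mathsf A}(x')$ almost everywhere on a product of open intervals, the first of which contains $x_0$. Thus $\mathbb 1_{\mathsf A}$ is almost everywhere constant near each point of $\mathbb R\setminus\mathsf Z$, and so on each component.

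Finally, $p_0$, $p_T$ and $q_T-q_0$ are analytic functions of $(q_0,p_0)$, and none vanishes identically. Their zero sets are therefore null. ∎

## B Proof of Theorem 12

**(a)** Sufficiency follows from Lemma 3 and the linear case. Conversely, assume $F^5=\mathrm{id}$, and write $H_j=Df(q_j)$, a symmetric matrix. Differentiating $q_3=q_{-2}$ in $q_1$ with $q_0$ fixed gives
$$H_2H_1=\mathrm I-H_{-1}.\tag{13}$$
The right-hand side is symmetric, so $H_1$ and $H_2$ commute. Since $(q_1,q_2)$ is arbitrary, all Hessians of $U$ commute and have a common orthonormal eigenbasis. In this basis $U$ is a sum of one-dimensional potentials. We may therefore assume that $d=1$ and that $c=f'$ is not constant.

Shifting the indices in (13) gives $H_0H_{-1}=1-H_2$. Eliminating $H_2$ yields
$$(1-c(x))(1-c(x'))=c(x)c(x')(1-c(y))\qquad\text{whenever }x+x'=f(y).\tag{14}$$
Choose an open interval $\mathsf I$ on which $c\notin\{0,1\}$. Then $f(\mathsf I)$ is an open interval. For $y\in\mathsf I$, (14) shows that $c(x)=0$ if and only if $c(f(y)-x)=1$. The zero set of $c$ is thus invariant under all small translations, and so it is empty. Consequently $c$ also omits the value $1$.

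Set $\varphi=(1-c)/c$ and $\ell=\log|\varphi|$. By (14), $\ell(x)+\ell(s-x)$ is independent of $x$ for each $s\in f(\mathsf I)$. Hence $\ell(x+\delta)-\ell(x)$ is independent of $x$ for all small $\delta$, and the continuous function $\ell$ is affine.

So $\varphi(x)=\pm e^{-(x-\mu)/\sigma}$ for some $\mu$ and $\sigma\neq0$. The sign is positive, because $1+\varphi=1/c$ never vanishes. Lemma 3 now gives (2).

**(b)** Let $C$ be the limit of $Df$ at infinity, and let $L(x,y)=(y,Cy-x)$. Then (3) holds. As in Appendix A.2, Lemma 14 shows that $F$ and $L$ have the same order $N$, which is odd.

The linear orbit starting from $(0,y)$ has terms $M_jy$, for certain matrices $M_j$. If $M_j=0$, then $L^{2j}=\mathrm{id}$ by Lemma 2, so $N$ divides $j$. We can therefore choose $y$ with $M_jy\ne0$ for all $j\in[N-1]$.

Take $q_0=x$ and $q_1=\rho y$ in the block matrix version of (9), and let $\rho\to\infty$. Then $Df(q_j)\to C$ for $j\in[N-1]$. Hence $Df(x)$ does not depend on $x$, and $U$ is quadratic.

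**(c)** The function $f$ in (1) satisfies case (i) of Lemma 13 with $g_l=-h^2\psi_l'$. So $F$ has infinite order for every $h>0$. By Lemma 2, no pair $(h,T)$ freezes $\pi_U$. ∎
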